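# Simulating Block MDPs from a Replay Buffer: A Model-free Approach and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes of exploration are needed to stand in for a rich-observation environment for $m$ episodes, against any agent, with no model of the observations? We require the simulated interaction to be close to the real one in total variation. For Block MDPs with a decoder class $\Psi$, we show that the answer is $m\log|\Psi|$, up to logarithms and polynomial factors in the horizon and the numbers of latent states and actions. The block structure is essential. For a known stochastic decoder on $Z$ latent states, the optimal dependence on $m$ is $m^{\max\{1,(Z-2)/4\}}$, which is linear exactly when $Z\le 6$. If the decoder is unknown and the block structure fails, one simulated episode can cost exponentially many real ones.

## 1 Introduction

Model-free representation learning avoids modeling how observations are generated. The apparent price is that it leaves no simulator behind: it returns features and policies, but nothing with which a new agent could interact.

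The analysis of BRIEE (Zhang et al., 2022) suggests that this price may be avoidable. It views the replay buffer as a transition model $\hat P$, which moves from an observation to the recorded successor of another observation with the same decoded state. Its authors single out the nonnegativity of $\hat P$ as perhaps the only step of their argument that needs block structure. We ask whether such a model can actually be run, and whether anything can replace it outside Block MDPs.

One cannot ask that $\hat P$ converge to the true transition in total variation. Appendix C of Zhang et al. (2022) states such a bound ("Model Estimation Error"), but it fails for nonatomic emissions, because $\hat P$ has finite support. Their main theorems do not use it. We ask instead that the transcript of $m$ simulated episodes have nearly the right distribution, over the randomness of both exploration and simulation.

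| | Decoder known | Decoder in a class $\Psi$ |
|---|---|---|
| Block MDP | $\tilde\Theta(m)$ | $\tilde\Theta(m\log\lvert\Psi\rvert)$ |
| Simplex MDP | $\tilde\Theta\big(m^{\max\{1,(Z-2)/4\}}\big)$ | $e^{\Omega(\min\{\lvert\Psi\rvert,H\})}$, even for $m=1$ |

*Table 1: Real episodes needed to simulate $m$ episodes at constant accuracy. The numbers of latent states and actions are fixed, and polynomial factors in the horizon $H$ are omitted. The matching lower bounds use a logarithmic horizon.*

**Contributions.**

1. We give a simulator for Block MDPs whose cost is nearly linear in $m$. It needs no emission model, reachability assumption, policy class or reward class. We also show that $\log|\Psi|$ must multiply $m$, so the decoder cannot be paid for once and then reused for free.
2. We find the exact exponent of $m$ for simplex MDPs, the model with stochastic decoders that Zhang et al. (2022) test experimentally. With known decoders these are linear MDPs, so simulating a linear MDP can be exponentially harder in its dimension than controlling it.
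3. We show that one-hot features alone do not suffice. Without decodable emissions, simulation can be exponentially hard with two latent states.

### 1.1 Related Work

**Simulation from logged data.** Mandel et al. (2016) replay tabular MDPs from per-state queues, and Fonteneau et al. (2013) stitch transitions to estimate values under Lipschitz assumptions. The closest work is Tang et al. (2022), who formulate offline simulation for Block MDPs and index the queues by a learned decoder. On Block MDPs, our replay rule is a version of that idea. Their study is empirical and does not bound the effect of decoder error or the data required. To our knowledge, ours are the first such bounds. Asking for realistic samples from a distribution that cannot be learned follows the viewpoint of sample amplification (Axelrod et al., 2020).

**Block and low-rank MDPs.** FLAMBE (Agarwal et al., 2020) learns a generative model, but needs an emission class. Model-free methods (Misra et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023a,b) guarantee good policies or policy covers. The policy emulator of Krishnamurthy et al. (2025) uses resets and preserves the values of a given policy class. These model-free guarantees do not concern the law of an arbitrary agent's transcript.

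**Techniques.** Our exploration routine uses global optimism as in GOLF (Jin et al., 2021), with multiplicative constraints. Our decoder objective is the mutual information criterion of Brown et al. (1992). Its analysis uses the fact, central to Misra et al. (2020), that emissions cancel in density ratios. The replay analysis combines polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975) with sample compression (Littlestone and Warmuth, 1986).

## 2 Preliminaries

An episode is a sequence $s_0,a_0,\dots,a_{H-1},s_H$ with a fixed start $s_0$. Observations lie in a standard Borel space $\mathcal S$. There are $A=|\mathcal A|$ actions and $Z=|\mathcal Z|$ latent states. Rewards may be any function of the episode, so we omit them.

**Definition 1 (Simplex and Block MDPs).** A *simplex MDP* has decoders $\psi^\star_h:\mathcal S\to\Delta(\mathcal Z)$, latent transitions $T_h$ and emissions $o_h$ such that
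$$P^\star_h(\cdot\mid s,a)=\sum_{z,z'}\psi^\star_h(s)_z\,T_h(z'\mid z,a)\,o_{h+1}(\cdot\mid z').$$
It is a *Block MDP* if every decoder is one-hot, hence a map to $\mathcal Z$, and $\psi^\star_h(s)=z$ almost surely for $s\sim o_h(\cdot\mid z)$.

**Function approximation.** We are given a finite class $\Psi$ containing $\psi^\star_0,\dots,\psi^\star_H$. For Block MDPs its members are one-hot. Nothing further is assumed about the emissions.

**Definition 2 (Simulator).** An *$(n,m,\delta)$-simulator* for a family of MDPs first explores for $n$ episodes. Then, with no further access to the MDP, it plays the role of the environment for $m$ episodes. For every MDP in the family and every agent, the resulting transcript must be within total variation distance $\delta$ of that agent's transcript in the real MDP.

The agent may be randomized and adaptive, and may know the MDP. It does not see the exploration log. Thus any $m$-episode online algorithm, for any task, can be run on the simulator with its success probability reduced by at most $\delta$.

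**Notation.** We write $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ for the squared Hellinger distance and $U(\mathcal A)$ for the uniform distribution on actions. Suprema over $\pi$ include history-dependent policies. The notation $\tilde O$ hides polylogarithmic factors in $m,H,Z,A,1/\delta$ and $\log|\Psi|$. In $\tilde O_Z$, constants and powers of logarithms may depend on $Z$.

## 3 Our Algorithm

**Algorithm Overview.** Algorithm 1 finds exploratory distributions, learns decoders, and fills replay buffers. We call the decoded value $\hat\psi_h(s)$ the *key* of $s$. To answer a query, the simulator approximates the query's key by a convex combination of stored keys and samples a stored successor with those weights. Each entry is used at most once.

---

**Algorithm 1: Simulation by replay**

**Input:** class $\Psi$, sample sizes $N=2^R,N_1,N_2$, tolerance function $r$. Let $k_i=2^{R-i}$.

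*Exploration phase.*

1. Obtain roll-in distributions $\beta_0,\dots,\beta_{H-1}$ from Algorithm 2 (Appendix C), with $N_1$ rounds.
2. If the decoders are known, set $\hat\psi_h=\psi^\star_h$. Otherwise solve (1) on $N_2$ fresh transitions with $s\sim\beta_h$ and $a\sim U(\mathcal A)$.
3. For each $h$, $a$ and $i=0,\dots,R$, fill a buffer $\mathcal B_{h,a,i}$ with $N$ pairs $(v,s')=(\hat\psi_h(s),s')$, where $s\sim\beta_h$ and $s'\sim P^\star_h(\cdot\mid s,a)$. Use a fresh episode for each pair.

*Simulation phase, when the agent plays $a$ at observation $s$ in step $h$.*

4. For $i=0,\dots,R$, look for a distribution $\lambda$ on the unused entries of $\mathcal B_{h,a,i}$ with $D\big(\hat\psi_h(s),\sum_j\lambda_jv_j\big)\le r(k_i)$. If one exists, draw $j\sim\lambda$, mark entry $j$ as used, and return $s'_j$. Otherwise this buffer *refuses* the query.
5. If every buffer refuses, return $s_0$.

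---

We call $r$ *valid* if every finite set $V$ of possible keys has a subset of size at most $k$ whose convex hull is within Hellinger distance $r(k)$ of each point of $V$. For one-hot keys, $r(k)=\sqrt2\cdot\mathbf 1\{k<Z\}$ is valid.

**Representation Learning.** Writing $\hat I$ for empirical mutual information, we choose
$$(\hat\psi_h,\hat\psi')\in\arg\max_{\psi,\psi'\in\Psi}\hat I\big((\psi(s),a);\ \psi'(s')\big).\tag{1}$$
The auxiliary decoder $\hat\psi'$ takes the place of BRIEE's discriminator and is then discarded.

**Computation.** Step 4 is a convex program, and (1) is a single maximization. Algorithm 2 is not known to be computationally efficient. Our claims concern sample complexity only.

## 4 Analysis

**Theorem 1 (Block MDPs).** For every $m\ge1$ and $\delta\in(0,1)$, Algorithm 1 with the parameters of Appendix A is an $(n,m,\delta)$-simulator for Block MDPs with decoders in $\Psi$, where
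$$n=\tilde O\left(H^5Z^2A^3\,(ZA+\log|\Psi|)\,\frac m{\delta^2}\right).$$

**Theorem 2 (Simplex MDPs).** For simplex MDPs with known decoders, Algorithm 1 with the parameters of Appendix A is an $(n,m,\delta)$-simulator, where
$$n=\tilde O_Z\left(H^2A\left(\frac{H^3A^3m}{\delta^2}\right)^{\max\{1,(Z-2)/4\}}\right).$$

### 4.1 The Exploration and Representation Learning Guarantees

Both subroutines need errors that decay like the inverse of the sample size. The usual square-root rate would make the cost quadratic in $m$.

**Lemma 3 (Coverage).** In any simplex MDP, Algorithm 2 uses at most $H^2N_1$ episodes. With probability $1-\delta'$, for all $h<H$ and all $g:\mathcal S\to[0,1]$,
$$\sup_\pi\mathbb E_\pi g(s_h)\le C\big(\mathbb E_{\beta_h}g+\ell/N_1\big),$$
where $1\le C=O(H^2ZA^2\log N_1)$ and $\ell=O(ZA\log N_1+\log(H|\Psi|/\delta'))$.

**Lemma 4 (Decoder).** In a Block MDP, fix $h$. For $s\sim\beta_h$, let $q_h(\cdot\mid z,a)=\mathbb E[P^\star_h(\cdot\mid s,a)\mid\hat\psi_h(s)=z]$. With probability $1-\delta'$,
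$$\mathbb E_{s\sim\beta_h,a\sim U(\mathcal A)}D^2\big(P^\star_h(\cdot\mid s,a),\,q_h(\cdot\mid\hat\psi_h(s),a)\big)=O\left(\frac{Z^2A\log N_2+\log(|\Psi|/\delta')}{N_2}\right).$$

### 4.2 Proof Sketch

Squared Hellinger errors add along a transcript, so each step can afford an error of about $1/(mH)$.

In a simplex MDP, regression can combine stored transitions with signed weights, whereas sampling needs nonnegative weights. The error is therefore governed by the distance from a key to the convex hull of the stored keys. Any set of keys has $k$ members whose hull approximates it to distance about $k^{-2/(Z-2)}$. This leads to a squared error of order $N^{-1}+N^{-4/(Z-2)}$, and the two terms meet at $Z=6$.

The difficulty is that replay removes entries adaptively, and may remove exactly the extreme points that later queries need. Sample compression bounds the refusal probability after *any* set of removals. As a result, our bound on the number of queries reaching a buffer halves from one buffer to the next. This compensates for the looser tolerances of the later buffers.

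## 5 Lower Bounds

**Theorem 5.** Let $A=2$ and $\bar n_H=\frac1{100}(4/3)^{H-1}$. In each case below there is a family of MDPs for which every $(n,m,1/5)$-simulator has $n\ge m$ and satisfies the stated bound.

**(a)** Block MDPs with $Z=2$ and $K$ candidate decoders, for $m\ge1000H^2$:
$$n\ge\min\left\{\frac{m\log K}{2000H^3},\ \frac{K^{1/16}}{\sqrt{2H}},\ \bar n_H\right\}.$$

**(b)** Simplex MDPs with $Z\ge3$, known decoders and known latent transitions, for $m\ge5120HZ$:
$$n\ge\min\left\{\frac12\Big(\frac m{5120HZ}\Big)^{(Z-2)/4},\ \bar n_H\right\}.$$

**(c)** Simplex MDPs with $Z=2$ and at most $K$ candidate decoders, all one-hot, for $m=1$:
$$n\ge\min\{e^{K/8}/4,\ \bar n_H\}.$$

These bounds hold even if the agent announces all of its actions when the simulation begins.

In (a), take the least $H$ with $\bar n_H\ge m\log K$, and suppose $m\ge1000H^2$. If $K\ge m^{32}$, then $K^{1/16}\ge(m\log K)/32$. Otherwise $n\ge m\ge m\log K/(32\log m)$. Either way $n=\tilde\Omega(m\log K)$, matching Theorem 1. In (b), a horizon $H=\Theta(Z\log m)$ matches Theorem 2.

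The instances in (b) are linear MDPs of dimension $2Z$, and those in (c) have rank at most four. In both, near-optimal policies can be learned with polynomially many episodes (Jin et al., 2020; Mhammedi et al., 2023b).

## 6 Conclusion

A decoder class is enough to simulate a Block MDP, at an optimal overhead of order $\log|\Psi|$ per episode. For simulation, the nonnegativity of BRIEE's replay model marks a real boundary: with known stochastic decoders, linear cost is possible up to six latent states and impossible from seven onward. We have not optimized the polynomial factors. An oracle-efficient exploration phase, and the exact exponent for general linear MDPs, remain open.

## A Sample Complexity Analysis

**Lemma 6 (Replay).** Fix the $\beta_h$ and $\hat\psi_h$. Let $r$ be valid, $C\ge1$ and $N\ge24Cm$. Suppose that for every $h<H$:

1. $\sup_\pi\mathbb E_\pi g(s_h)\le C(\mathbb E_{\beta_h}g+1/N)$ for all $g:\mathcal S\to[0,1]$.
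2. There are distributions $q_h(\cdot\mid z,a)$ such that, given its key $v$, the successor in an entry of $\mathcal B_{h,a,i}$ has law $Q_h(v,a)=\sum_zv_zq_h(\cdot\mid z,a)$.
3. $\mathbb E_{s\sim\beta_h,a\sim U(\mathcal A)}D^2\big(P^\star_h(\cdot\mid s,a),Q_h(\hat\psi_h(s),a)\big)\le\zeta$.

Then, for every agent, the real and simulated transcripts satisfy
$$\mathrm{TV}^2=O\left(mHAC\Big(\zeta+\frac{\Gamma\log N}N\Big)\right),\qquad\Gamma=1+\sum_{i=0}^Rk_i\,r(k_i)^2 .$$

*Proof.* By convexity of total variation, we may fix the agent's random seed.

*A comparison process.* Reveal all keys first, and draw each stored successor only when its entry is selected. Selection never inspects unused successors, so this does not change the simulation. At a served query, the pair $(j,s')$ has conditional law $\lambda_jQ_h(v_j,a)(ds')$. Its second marginal is $Q_h(\bar v,a)$, where $\bar v=\sum_j\lambda_jv_j$.

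Define a second process with the same keys and the same rule for choosing $\lambda$. It draws $s'\sim P^\star_h(\cdot\mid s,a)$, and then draws $j$ from the simulation's conditional law of $j$ given $s'$. Entry $j$ is marked as used. If every buffer refuses, it draws only $s'$.

This process produces exactly the real transcript law. At each step, the Hellinger distance between the two kernels equals the distance between their $s'$-marginals. By the triangle inequality and data processing, its square is at most
$$2D^2\big(P^\star_h(\cdot\mid s,a),Q_h(\hat\psi_h(s),a)\big)+2r(k_i)^2\tag{2}$$
if buffer $i$ serves the query. It is at most $2$ if every buffer refuses. By Lemma 9, it suffices to bound the expected sum of these quantities in the second process, where we work from now on.

Conditionally on everything before an episode, the agent follows some history-dependent policy in the real MDP. Apply assumption 1 to $\frac12\max_aD^2\big(P_h^\star(\cdot\mid s,a),Q_h(\hat\psi_h(s),a)\big)$. By assumption 3, the first terms in (2) then have expected sum at most $2mHC(A\zeta+2/N)$.

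*Refusal probabilities.* Fix $h,a$ and set $\iota=3\log(N+1)$. For a set $J$ of at most $k_i$ entries of buffer $i$, let $E_J$ be the set of observations whose key is farther than $r(k_i)$ from $\mathrm{conv}\{v_j:j\in J\}$. Put $E_\emptyset=\mathcal S$.

Condition on the entries in $J$ and apply Lemma 8 to the others, with $\gamma=1$ and $x=k_i\iota$. There are at most $(N+1)^{k_i}$ sets $J$. So with probability at least $1-(N+1)^{-2}$, all of them satisfy
$$N\beta_h(E_J)\le2\,\#\{\text{entries of buffer }i\text{ drawn from }E_J\}+3k_i\iota.\tag{3}$$

Let $M_i$ be the total number of queries that reach buffer $i$, and $M_{R+1}$ the number refused by all buffers. Let $p_{t,i}$ be the conditional probability, at the start of episode $t$, that this episode contributes to $M_{i+1}$. By Lemma 8, with probability at least $1-e^{-\iota}$,
$$M_{i+1}\le2\sum_{t\le m}p_{t,i}+\iota.\tag{4}$$
With probability at least $1-2/N$, both (3) and (4) hold for every $i\le R$.

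On this event we prove $M_i\le4k_i\iota$ by induction, taking $k_{R+1}=1/2$. The base case is $M_0\le m\le k_0$. Assume the bound for $i$. At the start of any episode, validity gives a set $J$ of at most $k_i$ unused entries whose hull is within $r(k_i)$ of every unused key. Buffer $i$ can refuse only observations in $E_J$. Moreover, every entry counted in (3) has already been used, so there are at most $4k_i\iota$ of them. Hence $\beta_h(E_J)\le11k_i\iota/N$, and assumption 1 gives
$$p_{t,i}\le12Ck_i\iota/N.$$
Now (4) and $N\ge24Cm$ give $M_{i+1}\le k_i\iota+\iota\le4k_{i+1}\iota$, completing the induction.

*Summing the errors.* Taking expectations of the $p_{t,i}$ and including the failure event, we get $\mathbb EM_i\le28mCk_i\iota/N$ for $1\le i\le R+1$. This also holds trivially for $i=0$. The remaining error for the pair $(h,a)$ is therefore
$$\sum_{i\le R}2r(k_i)^2\,\mathbb EM_i+2\,\mathbb EM_{R+1}\le56\,mC\iota\,\Gamma/N.$$
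Sum over $(h,a)$ and apply Lemma 9. ∎

**Lemma 7 (Approximating a set of keys).** For $Z\ge3$ there is a constant $c_Z$ such that
$$r(k)^2=\min\Big\{2,\ c_Z\big(\log^Z(2k)/k\big)^{4/(Z-2)}\Big\}$$
is valid for keys in $\Delta(\mathcal Z)$.

*Proof.* We use the theorem of Bronshteyn and Ivanov (1975): for $d\ge2$ and $t\in(0,1]$, every compact convex subset of the unit ball of $\mathbb R^d$ is within Hausdorff distance $t$ of a polytope with $O_d(t^{-(d-1)/2})$ vertices.

Fix $t\in(0,1]$. Divide each coordinate into the bins $[0,t^2/Z]$ and $(2^jt^2/Z,\,2^{j+1}t^2/Z]$ for $j\ge0$. This divides the simplex into $O_Z(\log^Z(e/t))$ convex cells.

In one cell, let $b_z$ be the lower endpoint of the bin of coordinate $z$, and map $v$ to $(v_z/\sqrt{b_z})_{z:b_z>0}$. The image has affine dimension at most $Z-1$. Its squared norms are at most $2\sum_zv_z=2$.

Approximate the hull of the images of the given keys in this cell to distance $t/2$. Move each vertex to the nearest point of that hull, and express this point through at most $Z$ of the keys by Carathéodory's theorem. This selects $O_Z(t^{-(Z-2)/2})$ keys. Every given key $v$ in the cell has a convex combination $v'$ of them whose image is within $t$ of its own. Since $v'$ also lies in the cell,
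$$D^2(v,v')\le t^2+\sum_{z:b_z>0}\frac{(v_z-v'_z)^2}{4b_z}\le2t^2.$$

In total we select $O_Z(\log^Z(e/t)\,t^{-(Z-2)/2})$ keys. This is at most $k$ for $t=(c\log^Z(2k)/k)^{2/(Z-2)}$, with $c$ large enough in terms of $Z$. If this $t$ exceeds $1$, a single key suffices because $D^2\le2$. ∎

**Proof of Theorems 1 and 2.** Run Algorithm 2 with $\delta'=\delta/4$ and $N_1=\tilde O(N(ZA+\log|\Psi|))$ large enough that $\ell/N_1\le1/N$. Lemma 3 gives assumption 1 of Lemma 6, with $C=\tilde O(H^2ZA^2)$.

For Theorem 1, take $N_2=\lceil N(ZA+\log|\Psi|)\rceil$ and apply Lemma 4 with $\delta'=\delta/(4H)$. Assumption 2 holds by the definition of $q_h$, and assumption 3 holds with $\zeta=\tilde O(Z/N)$. The one-hot tolerance gives $\Gamma\le1+4Z$. Thus a suitable $N=\tilde O(H^3Z^2A^3m/\delta^2)$ makes the distance in Lemma 6 at most $\delta/2$.

For Theorem 2, add unused latent states if necessary so that $Z\ge3$, and let $\Psi$ consist of the known decoders. Assumptions 2 and 3 hold with $q_h(\cdot\mid z,a)=\sum_{z'}T_h(z'\mid z,a)o_{h+1}(\cdot\mid z')$ and $\zeta=0$. Lemma 7 gives $\Gamma/N=\tilde O_Z(N^{-1}+N^{-4/(Z-2)})$. Thus a suitable
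$$N=\tilde O_Z\big((H^3A^3m/\delta^2)^{\max\{1,(Z-2)/4\}}\big)$$
makes the distance at most $\delta/2$.

In both cases we can ensure $N\ge24Cm$, and the subroutines fail with probability at most $\delta/2$. The number of episodes is at most
$$H^2N_1+HN_2+HA(R+1)N=\tilde O\big(H^2N(ZA+\log|\Psi|)\big).\qquad∎$$

## B Representation Learning Analysis

**Proof of Lemma 4.** Let $\nu$ be the law of $s'$ in the sample. Let $\nu_{\psi'}$ and $\hat\nu_{\psi'}$ be the true and empirical laws of $\psi'(s')$. The emissions have disjoint supports, so for almost every $(s,a)$ the density of $P^\star_h(\cdot\mid s,a)$ with respect to $\nu$ is
$$w^\star(s,a,s')=\frac{T_h(\psi^\star_{h+1}(s')\mid\psi^\star_h(s),a)}{\nu_{\psi^\star_{h+1}}(\psi^\star_{h+1}(s'))}.$$

Consider any $\psi,\psi'\in\Psi$ and any table of counts on $(\mathcal Z\times\mathcal A)\times\mathcal Z$ with total $N_2$ whose nonzero columns have positive $\nu_{\psi'}$-mass. Normalize its rows to obtain a kernel $\tau$, using the column marginal for empty rows. Then
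$$w(s,a,s')=\tau(\psi'(s')\mid\psi(s),a)\,/\,\nu_{\psi'}(\psi'(s'))$$
is a conditional density with respect to $\nu$. These densities form a fixed class $\mathcal W$ with $|\mathcal W|\le|\Psi|^2(N_2+1)^{Z^2A}$.

Let $\hat w\in\mathcal W$ correspond to the maximizer of (1) and its empirical table. With sums taken over the sample,
$$\sum\log\hat w=N_2\,\hat I\big((\hat\psi_h,a);\hat\psi'\big)+N_2\,\mathrm{KL}(\hat\nu_{\hat\psi'}\|\nu_{\hat\psi'}).$$
Empirical conditional frequencies maximize the likelihood, so
$$\sum\log w^\star\le N_2\,\hat I\big((\psi^\star_h,a);\psi^\star_{h+1}\big)+N_2\,\mathrm{KL}(\hat\nu_{\psi^\star_{h+1}}\|\nu_{\psi^\star_{h+1}}).$$
By the method of types, the last term is at most $\kappa=Z\log(N_2+1)+\log(2/\delta')$ with probability $1-\delta'/2$. On that event, (1) implies $\sum\log(\hat w/w^\star)\ge-\kappa$.

Put $d(w)=\mathbb E_{s,a}D^2(w\nu,w^\star\nu)$. For a fixed $w$,
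$$\mathbb E\prod\sqrt{w/w^\star}=(1-d(w)/2)^{N_2}\le e^{-N_2d(w)/2}.$$
By Markov's inequality and a union bound, with probability $1-\delta'/2$ every $w\in\mathcal W$ satisfies
$$\sum\log(w/w^\star)\le-N_2d(w)+2\log(2|\mathcal W|/\delta').$$
Hence $N_2d(\hat w)\le\kappa+2\log(2|\mathcal W|/\delta')$.

Finally, $\hat w\nu$ depends on $s$ only through $\hat\psi_h(s)$. Convexity of $D^2$ gives $\mathbb ED^2(q_h,\hat w\nu)\le d(\hat w)$. By the triangle inequality, the error in the lemma is at most $4d(\hat w)$. ∎

## C Reward-free Exploration

Let $\mathcal F$ consist of the functions $f(s,a)=\sum_z\psi(s)_z\theta(z,a)$ with $\psi\in\Psi$ and $\theta(z,a)\in\{0,1/N_1,\dots,1\}$. Write $V_f(s)=\max_af(s,a)$, and set
$$\gamma=1/H,\qquad\ell=\log(5H^2|\mathcal F|^3/\delta'),\qquad B=2H\ell.$$
The discriminators are the indicators $w=\mathbf 1\{f>(1+\gamma)^2f'\}$ with $f,f'\in\mathcal F$.

---

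**Algorithm 2: Exploration**

Let $\beta_0$ be the point mass at $s_0$. For each $k=0,\dots,H-2$, start with empty datasets $\mathcal D_0,\dots,\mathcal D_k$ and repeat the following for $t=1,\dots,N_1$.

1. Choose $f_0,\dots,f_k\in\mathcal F$ to maximize $V_{f_0}(s_0)$, subject to $\sum_{\mathcal D_k}V_{f_k}(s)\le B$ and
$$\sum_{\mathcal D_h}w(s,a)\big[f_h(s,a)-(1+\gamma)V_{f_{h+1}}(s')\big]\le B\quad\text{for all }h<k\text{ and all }w.$$
2. Let $\pi_t$ be greedy for these functions. For each $h\le k$, roll in with $\pi_t$ on a fresh episode, take a uniform action at step $h$, and add the transition to $\mathcal D_h$.

Let $\rho_k$ be the law of $s_k$ under a uniformly chosen $\pi_t$. Let $\beta_{k+1}$ be the law of the next observation after one more uniform action.

---

**Proof of Lemma 3.** For each $k$ and $h\le k$, apply Lemma 8 with $x=\ell$ to the following variables:

- every $w(s,a)V_f(s')$, conditioning also on $(s,a)$, in both directions with parameter $\gamma$;
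- every $V_f(s)$, in both directions with parameter $1$;
- every $(f-(1+\gamma)^2f')_+(s,a)$, to bound its conditional means, with parameter $1$.

All these bounds hold at all times with probability $1-\delta'$. Work on this event and fix $k$. Let $y_t$ be the optimal value in round $t$, which exists because the zero functions are feasible.

For any $V:\mathcal S\to[0,1]$, the backup $P^\star_hV$ has the form $\sum_z\psi^\star_h(s)_z\theta(z,a)$ with $\theta(z,a)\in[0,1]$. It can therefore be rounded up or down into $\mathcal F$ with error at most $1/N_1$.

*Optimism.* Let $g(s)=\langle\theta,\psi^\star_k(s)\rangle$ with $\theta\in[0,1]^Z$, and put $c=\ell/(\ell+2N_1\mathbb E_{\rho_k}g)$. Let $f_k$ be $cg$ rounded down. Recursively, let $f_h$ be $P^\star_hV_{f_{h+1}}$ rounded down.

Since $N_1\mathbb E_{\rho_k}V_{f_k}\le\ell/2$, the empirical sum of $V_{f_k}$ never exceeds $2\ell\le B$. The other constraints hold because $f_h\le P^\star_hV_{f_{h+1}}$ and $2\ell/\gamma=B$. These functions are thus feasible in every round, and dynamic programming gives
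$$c\sup_\pi\mathbb E_\pi g(s_k)\le\min_ty_t+H/N_1.\tag{5}$$

*Errors on past data.* Now consider the functions chosen in round $t$. For $h<k$, let $f'$ be $P^\star_hV_{f_{h+1}}$ rounded up. Set $e_h=(f_h-(1+\gamma)^2f')_+$ and $w=\mathbf 1\{e_h>0\}$. The constraint for this $w$ gives
$$\sum_{\mathcal D_h}e_h\le B+(1+\gamma)\sum_{\mathcal D_h}w\big[V_{f_{h+1}}(s')-(1+\gamma)P^\star_hV_{f_{h+1}}\big]\le B+\frac{(1+\gamma)\ell}\gamma\le2B.$$
Define $g_{t,h}(s)=\max_ae_h(s,a)$ for $h<k$, and $g_{t,k}=V_{f_k}$. Passing to conditional means and using the uniform action,
$$\sum_{t'<t}\mathbb E_{\pi_{t'}}g_{t,h}(s_h)\le A(4B+2\ell)\le5AB.\tag{6}$$
Also $f_h\le g_{t,h}+(1+\gamma)^2(P^\star_hV_{f_{h+1}}+1/N_1)$. Unrolling this along $\pi_t$, with $(1+\gamma)^{2H}\le8$, gives
$$y_t\le8\Big(\sum_{h\le k}\mathbb E_{\pi_t}g_{t,h}(s_h)+H/N_1\Big).\tag{7}$$

*Potential argument.* Under $\pi_t$, the law of $s_h$ is a mixture $\sum_zp_t(z)o_h(\cdot\mid z)$, where we take $o_0$ to be the point mass at $s_0$. By (6) and $g_{t,h}\le1$,
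$$\mathbb E_{o_h(\cdot\mid z)}g_{t,h}\le\frac{6AB}{1+\sum_{t'<t}p_{t'}(z)}.$$
Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping,
$$\sum_t\mathbb E_{\pi_t}g_{t,h}(s_h)\le12ZAB\log(1+N_1).$$
By (7), $\min_ty_t=O(H^2ZA\,\ell\log N_1/N_1)$. Substituting in (5),
$$\sup_\pi\mathbb E_\pi g(s_k)\le O(H^2ZA\log N_1)\big(\mathbb E_{\rho_k}g+\ell/N_1\big).\tag{8}$$

*One step back.* For an arbitrary $g':\mathcal S\to[0,1]$, the function $g=\frac1A\sum_aP^\star_kg'(\cdot,a)$ has the form required in (8). It satisfies $\mathbb E_\pi g'(s_{k+1})\le A\,\mathbb E_\pi g(s_k)$ and $\mathbb E_{\rho_k}g=\mathbb E_{\beta_{k+1}}g'$. This proves the lemma for $h\ge1$. The case $h=0$ is trivial. ∎

## D Lower Bound Analysis

### D.1 Reduction to rearranging the log

In all three constructions $z_1$ is uniform, and $a_0$ has no effect. At step $h\ge1$, latent state $z$ emits
$$s=(u,\ I,\ \sigma(h,u,I,z)).$$
The decoders read only $u$, which lies in a finite set. The identifier $I$ is uniform on $\{1,\dots,L\}$. The table of tags $\sigma$ is part of the unknown emission. We draw its entries independently and uniformly from $\{1,\dots,L\}$.

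The agent plays independent uniform actions and announces them after exploration. We construct a test that knows the MDP. It suffices to show that the test's acceptance probabilities on real and simulated transcripts differ by more than $1/5$, on average over the MDP.

The test first checks that all identifiers in the transcript are distinct and that each tag matches $\sigma$ for exactly one $z$. It rejects if this check fails, and otherwise reads off these latent states.

Fix $n$ and let $L\to\infty$. Reveal entries of $\sigma$ only when they are needed. Outside events of probability $o(1)$, the following hold.

- A real transcript passes the check, and its true latent states are read.
- The logged identifiers are distinct, so the logged tags are fresh uniform variables. Identifiers and tags can then be treated as the simulator's private randomness.
- Any simulated observation that was not logged at the same step fails the check. Indeed, its tag is correct with probability at most $Z/L$.

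An accepted simulation therefore consists of distinct logged observations. In particular, $n\ge m$.

We may now assume that the simulator's *view* of the log consists only of the values $u_{i,h}$ and actions $a_{i,h}$ of the logged episodes $i\le n$. For each simulated episode it outputs a path $(i_1,\dots,i_H)$, meaning that step $h$ is copied from logged episode $i_h$. No logged observation is used twice. The test sees $u$ and the true latent state of each copied observation.

In each part we assume that $n$ is below the stated minimum and complete the test. Sums over steps run over $1\le h<H$ in all $m$ episodes.

### D.2 Proof of Theorem 5(a)

Let $\mathcal Z=\mathcal A=\{\pm1\}$, $u\in\{\pm1\}^K$ and $\psi_k(s)=u(k)$. Draw $k^\star$ uniformly. Latent state $z$ emits $u(k^\star)=z$, with the other coordinates uniform. Let $z_{h+1}=a_hz_h\varepsilon_h$, where the signs $\varepsilon_h$ are independent with mean $\alpha=\sqrt{1000H^2/m}$.

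The test accepts if
$$W=\sum(a_hz_hz_{h+1}-\alpha)\ge-m\alpha/4.$$
On real transcripts $W$ has mean zero and variance at most $mH$. By Chebyshev's inequality, the test accepts with probability at least $0.98$.

A simulated step uses an *edge* $e=(h,i,i')$, where $i=i_h$ and $i'=i_{h+1}$. Define
$$\xi_e(k)=\begin{cases}a_{i,h}u_{i,h}(k)u_{i,h+1}(k)-\alpha,&i=i',\\ u_{i,h}(k)u_{i',h+1}(k),&i\ne i'.\end{cases}$$
If $i=i'$ and the agent's action equals the logged action, the step contributes $\xi_e(k^\star)$ to $W$. Otherwise it contributes at most $\pm\xi_e(k^\star)-\alpha$, with a sign determined by the actions.

Each announced action sequence occurs in the log with probability at most $n2^{1-H}\le1/100$. By Markov's inequality, with probability at least $0.98$ at least $m/2$ of them do not occur. Each such episode has a step of the second kind. Then
$$W\le\Xi-m\alpha/2,\qquad\Xi=\sum_ec_e\,\xi_e(k^\star),$$
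where $c_e\in\{0,\pm1\}$ depends only on the view and on independent randomness.

We bound $\mathbb E\,\Xi^2$. Each logged episode is touched by at most $2H$ used edges. Hence at most $4mH^2$ ordered pairs of used edges share a logged episode. Since $|\xi_e|\le2$, these pairs contribute at most $16mH^2$.

Now fix two edges $e,e'$ that share no logged episode, and put $F(k)=\xi_e(k)\xi_{e'}(k)$. Let $\mathbb E_0$ denote expectation when all the $u_{i,h}$ are independent and uniform. Given $k^\star=k$, the view has likelihood ratio
$$\Lambda_k=\prod_{i,h}\big(1+\alpha\,a_{i,h}u_{i,h}(k)u_{i,h+1}(k)\big).$$
The pair therefore contributes at most $\mathbb E_0\big|\frac1K\sum_k\Lambda_kF(k)\big|$.

For $k\ne k'$, the product $\Lambda_k\Lambda_{k'}$ is the likelihood ratio of the process in which both coordinates follow the latent dynamics, with independent noises $\varepsilon$ and $\varepsilon'$. In this process the actions cancel from $\xi_e(k)\xi_e(k')$:

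- If $i=i'$, it equals $(\varepsilon_{i,h}-\alpha)(\varepsilon'_{i,h}-\alpha)$.
- If $i\ne i'$, it equals $\omega_{i,h}\omega_{i',h+1}$, where $\omega_{i,h}=u_{i,1}(k)u_{i,1}(k')\prod_{1\le h'<h}\varepsilon_{i,h'}\varepsilon'_{i,h'}$.

In either case it has mean zero and depends only on the initial signs and noises of the episodes touched by $e$. The same holds for $e'$, so independence gives $\mathbb E_0[\Lambda_k\Lambda_{k'}F(k)F(k')]=0$.

For the diagonal terms, $|F|\le4$ and $\mathbb E_0\Lambda_k^2\le(1+\alpha^2)^{nH}\le\sqrt K$. By Cauchy–Schwarz, the pair contributes at most $4K^{-1/4}$. There are at most $H^2n^4\le K^{1/4}/4$ such pairs, so $\mathbb E\,\Xi^2\le17mH^2$.

The simulation is therefore accepted with probability at most $0.02+272H^2/(m\alpha^2)<0.3$. ∎

### D.3 Proof of Theorem 5(b) and (c)

Both constructions use $\mathcal A=\{0,1\}$ and a finite set $\mathcal U=\mathcal U_0\sqcup\Pi\mathcal U_0$, where $\Pi$ is an involution. Every latent state emits $u$ uniformly from $\mathcal U$, so the view carries no information about the latent noise. The law of $z_{h+1}$ depends only on $v_h=\Pi^{a_h}u_h$.

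Consider a simulated step with action $a_h$. The next latent state should be generated from $v=\Pi^{a_h}u_{i_h,h}$. It was in fact generated from the logged value $v'=v_{i_{h+1},h}$. Call the step *faithful* if $v=v'$.

**Claim.** If $n\le\min\{|\mathcal U_0|/2,\bar n_H\}$, a uniform action sequence admits a path with all steps faithful with probability at most $1/100$.

To see this, note that a faithful step requires $u_{i_h,h}$ and $u_{i_{h+1},h}$ to lie in the same orbit of $\Pi$. It then determines $a_h$ uniquely. For a fixed path, the orbit conditions are independent across steps. Each has probability $1$ if $i_h=i_{h+1}$, and $1/|\mathcal U_0|$ otherwise. So the expected number of action sequences that admit a faithful path is at most
$$n(1+n/|\mathcal U_0|)^{H-1}\le n(3/2)^{H-1}.$$
Dividing by $2^{H-1}$ proves the claim.

**Part (b).** Let $\eta^4=1280HZ/m$ and $b=(e_1-e_2)/\sqrt2\in\mathbb R^Z$. In the $(Z-2)$-dimensional space orthogonal to $b$ and $\mathbf 1$, take a maximal $\eta$-separated subset of the ball of radius $1/\sqrt2$. Map each of its points $y$ to $y+\sqrt{1-\|y\|^2}\,b$, and call the result $\mathcal U_0$. Comparing volumes,
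$$|\mathcal U_0|\ge(\sqrt2\,\eta)^{-(Z-2)}=\Big(\frac m{5120HZ}\Big)^{(Z-2)/4}.$$

Let $\Pi$ swap the first two coordinates, which reverses the component along $b$. Then $\mathcal U$ is an $\eta$-separated set of unit vectors whose coordinates sum to zero. Set $\psi^\star(s)=(\mathbf 1+u)/Z$. Action $1$ swaps latent states $1$ and $2$, and action $0$ leaves the latent state unchanged. Thus $z_{h+1}\sim(\mathbf 1+v_h)/Z$.

The test accepts if
$$W=\sum\big(v_h(z_{h+1})-1/Z\big)\ge-\frac{m\eta^2}{8Z}.$$
If $z\sim(\mathbf 1+v')/Z$, then $v(z)-1/Z$ has mean $-\|v-v'\|^2/(2Z)$ and variance at most $2/Z$. On real transcripts, $W$ therefore has mean zero and variance at most $2mH/Z$.

For the simulation, condition on the view, the announced actions and the chosen paths. The latent states of distinct logged observations are independent, so the same variance bound holds. By the claim and Markov's inequality, with probability at least $0.98$ at least $m/2$ episodes contain an unfaithful step. The conditional mean of $W$ is then at most $-m\eta^2/(4Z)$.

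Chebyshev's inequality bounds each error probability by $128HZ/(m\eta^4)=0.1$. The test accepts real transcripts with probability at least $0.9$, and simulated ones with probability at most $0.12$. ∎

**Part (c).** Let $\Pi u=-u$ on $\{\pm1\}^K$. Choose $\mathcal U_0$ greedily so that distinct elements of $\mathcal U$ differ in at least $K/4$ coordinates. By Hoeffding's inequality, each choice excludes at most a $2e^{-K/8}$ fraction of the cube. Hence $|\mathcal U_0|\ge e^{K/8}/2$.

Let $\mathcal Z=\{\pm1\}$ and $\psi_k(s)=u(k)$, and draw $k^\star$ uniformly. Action $1$ negates the latent state and action $0$ preserves it, so $z_{h+1}=v_h(k^\star)$. The test accepts if this identity holds at every step. A real episode always satisfies it.

By the claim, the simulated episode has an unfaithful step with probability at least $0.99$. The view is independent of $k^\star$, so the identity fails at that step with probability at least $1/4$. The acceptance probabilities differ by at least $0.24$. ∎

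## E Auxiliary Lemmas

**Lemma 8 (Multiplicative concentration).** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Let $\gamma\in(0,1]$ and $x>0$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-x}$:
$$\sum X_t\le(1+\gamma)\sum\bar X_t+x/\gamma,\qquad\sum\bar X_t\le(1+\gamma)\sum X_t+2x/\gamma.$$

*Proof.* By convexity, the conditional mean of $e^{\pm\gamma X_t}$ is at most $\exp((e^{\pm\gamma}-1)\bar X_t)$. Apply Ville's inequality to the two resulting supermartingales. Then use $e^\gamma-1\le\gamma+\gamma^2$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. ∎

The next lemma also follows from the subadditivity of squared Hellinger distance (see Foster et al., 2024). We include a direct proof.

**Lemma 9 (Adding Hellinger errors).** Let $P$ and $Q$ be laws of a finite sequence with conditional kernels $P_t$ and $Q_t$. If $\epsilon=\mathbb E_P\sum_tD^2(P_t,Q_t)$, then $\mathrm{TV}(P,Q)\le6\sqrt\epsilon$.

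*Proof.* Let $y_t^2$ be the density, with respect to $P_t$, of the absolutely continuous part of $Q_t$. Put $Y_t=\prod_{t'\le t}y_{t'}$, with final value $Y$, and write $D_t=D(P_t,Q_t)$. Under $P$, the increment $y_t-1$ has conditional mean $-D_t^2/2$ and conditional second moment at most $D_t^2$.

Let $\tau$ be the first time at which $Y_t\ge2$, or the final time if there is none. Then $(1-Y)_+\le|Y_\tau-1|$. Moreover,
$$Y_\tau-1=M-\tfrac12\sum_{t\le\tau}Y_{t-1}D_t^2,$$
where the martingale term satisfies $\mathbb E_PM^2\le4\epsilon$. Hence
$$\mathrm{TV}(P,Q)\le\mathbb E_P(1-Y^2)_+\le2\,\mathbb E_P|Y_\tau-1|\le4\sqrt\epsilon+2\epsilon.$$
This proves the claim for $\epsilon\le1$, and it is trivial otherwise. ∎
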